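\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\Tc}{\mathcal T}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Uc}{\mathcal U}
\newcommand{\Cc}{\mathcal C}
\DeclareMathOperator{\dist}{dist}

\title{On the margin of perfectness in Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Almost every Gaussian graphical model is perfect, but inference from data requires its nonzero partial correlations to be visibly nonzero. We study how small they are in a random model on an arbitrary graph, with independent uniform edge weights in the diagonally dominant range. For every graph and every collection of conditioning sets, we bound the probability that a partial correlation across an edge falls below a given threshold. The upper and lower bounds are two values of one combinatorial covering function. On lattices with $d$ nodes in two or more dimensions, the smallest such partial correlation is the reciprocal of the number of connected sets of nodes, up to a factor $e^{o(d)}$, however weak the interactions are. For banded precision matrices, it passes from polynomial to exponential in $d$ at a sharp threshold. We also determine, up to absolute factors in the exponent, the best constant in a tail bound covering all pairs of nodes. It is exponential in $\sqrt d$ or larger for every connected graph with a cycle.
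\end{abstract}

\section{Introduction}

An undirected graphical model describes a random vector $X=(X_1,\dots,X_d)$ by a graph $G$, in such a way that each separation in $G$ yields a conditional independence (CI). The model is \emph{perfect} if $X$ satisfies no other CI statement. Ln\v{e}ni\v{c}ka and Mat\'u\v{s}~\cite{LM07} found a perfect Gaussian distribution for every graph. Amini, Aragam and Zhou~\cite{AAZ19} asked how likely a random Gaussian model on a given graph is to be perfect. Writing the precision matrix as $I+\eps\delta$, with $\delta$ supported on the edges, they gave a direct proof that the imperfect models form a null set.

For inference, one needs the quantitative form of this question. A partial correlation of size $\lambda$ cannot be told from zero with much fewer than $\lambda^{-2}$ observations. What matters is therefore the \emph{margin} of the model: the smallest partial correlation that the graph declares to be nonzero.

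Two effects compete here. There are exponentially many partial correlations, each vanishing on a hypersurface. If these hypersurfaces are spread out, the margin is exponentially small. On the other hand, correlations decay along the graph, so conditioning sets that differ only at distant nodes give nearly the same hypersurface. The hypersurfaces could then lie in a few thin bundles, which a random model would miss.

In this paper, we give a criterion, valid for every graph, that compares the two effects for partial correlations across edges. We group conditioning sets according to the short walks that they leave open, and take the best union bound over such groups. Our main result is a converse: if no such bound is small, after a change in one parameter, then a near-cancellation does occur. This yields exact exponents for lattices, a phase transition for banded matrices, and the exact order of the margin for complete graphs. It also leads to a quantitative version of the theorem of~\cite{AAZ19} for all pairs of nodes and all connected graphs.

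Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:ggm} fixes the model. The results are stated in Section~\ref{sec:main}. Section~\ref{sec:construction} introduces a walk expansion and a more technical form of the lower bound. The theorems and their corollaries are proved in Section~\ref{sec:proofs}, apart from two lemmas that are left to Section~\ref{sec:aux}.

\subsection{Related work}\label{sec:related}

Generic perfectness of undirected Gaussian models also follows from results on chain graphs~\cite{LPM01,Pen11}. For directed acyclic graphs (DAGs), a lower bound on the margin is called strong faithfulness, and it underlies the uniform consistency of the PC algorithm~\cite{ZS03,KB07}. The part of faithfulness that concerns adjacent nodes is called adjacency faithfulness~\cite{RSZ06}. It is what keeps a method based on CI tests from deleting a true edge.

The closest work is that of Uhler, Raskutti, B\"uhlmann and Yu~\cite{URBY13}, who study the volume of Gaussian DAG models with a small margin. They give a union bound with nonexplicit constants for general DAGs, and lower bounds for three skeletons: trees, cycles and $K_{2,d-2}$. They point out that their tools from real algebraic geometry give no nontrivial lower bound for general graphs. Lin, Uhler, Sturmfels and B\"uhlmann~\cite{LUSB14} describe the volume for a fixed DAG as the threshold tends to zero. We consider the undirected problem, and our bounds are uniform in the graph and the threshold.

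Several ideas come from elsewhere. The walk expansion is that of~\cite{MJW06}, and its truncation is used for structure learning in~\cite{ATHW12}. Fractional moments of resolvents go back to~\cite{AM93}. Combining a second moment with a derivative bound is the transversality method of fractal geometry, as in~\cite{PS96}; the use of flows on a tree is modeled on~\cite{Lyo92}. The factor $2^{-d}$ for complete graphs parallels random number partitioning~\cite{KKLO86}. The new ingredient is a transversality estimate for any two conditioning sets in any graph (Lemma~\ref{lem:trans}).

\subsection{Gaussian graphical models}\label{sec:ggm}

Let $G=([d],E)$ be a simple graph with $E\ne\emptyset$ and all degrees at most $\Delta$, where $\Delta\ge2$. Fix $\eps>0$ with
\[
\theta:=\Delta\eps<1 .
\]
Let $W$ be the symmetric matrix whose entries $W_e$, $e\in E$, are independent and uniform on $[-\eps,\eps]$, and whose other entries vanish. Then $\|W\|\le\theta$, and we take $X\sim N(0,(I-W)^{-1})$. This is the parametrization of~\cite{AAZ19}, with $\eps$ fixed and $\delta$ uniform on the cube. All probabilities below refer to $W$.

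A \emph{couple} $x=(ij|K)$ consists of nodes $i<j$ and a set $K\subset[d]\setminus\{i,j\}$. We write $\rho_x$ for the partial correlation of $X_i$ and $X_j$ given $X_K$, and $U_x$ for the set of nodes outside $K\cup\{i,j\}$. If $ij\in E$, we call $x$ an \emph{edge couple}.

\begin{defn}
The \emph{margin} of a nonempty set $\Tc$ of couples is $\lambda(\Tc)=\min_{x\in\Tc}|\rho_x|$. We write $\lambda_G$ for the margin of the set of all edge couples, and $\lambda_G^*$ for that of all couples $(ij|K)$ in which $K$ does not separate $i$ from $j$.
\end{defn}

Thus $\lambda_G^*\le\lambda_G$, and the model is perfect exactly when $\lambda_G^*>0$. Let $N(G)$ be the number of nonempty sets of nodes that induce a connected subgraph. As $d\to\infty$, ``w.h.p.'' means with probability tending to one, and $Y\asymp_{\pr}y$ means that $Y/y$ and $y/Y$ are bounded in probability.

\section{Main results}\label{sec:main}

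A \emph{walk of the couple} $x=(ij|K)$ is a walk in $G$ from $i$ to $j$ whose interior nodes lie in $U_x$. Interior nodes may be repeated, and the length of a walk is its number of steps.

\begin{defn}
Let $r\in\{1,2,\dots,\infty\}$. Two edge couples are \emph{$r$-equivalent} if they have the same edge and the same walks of length at most $r$. The equivalence classes are called \emph{$r$-cells}. For $\zeta\in(0,1)$ and $t>0$, the \emph{content} of a set $\Tc$ of edge couples is
\[
\Phi_\Tc(\zeta,t)=\inf\Big\{\sum_k (t+\zeta^{r_k}):\ \Tc\subset\bigcup_k Q_k,\ \ Q_k\text{ is an $r_k$-cell}\Big\},\qquad \zeta^\infty:=0 .
\]
\end{defn}

A $1$-cell consists of all couples on one edge, and the cells shrink as $r$ grows. The content is a purely combinatorial quantity. Put
\begin{equation}\label{eq:alpha}
\alpha=\frac{\sigma^3\eps}{2^{10}\Delta^6},\qquad\text{where}\quad
\sigma=\begin{cases}1,&\theta\le1/4,\\ (1-\theta)^2/2,&\theta>1/4.\end{cases}
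\end{equation}

\begin{thm}\label{thm:main}
Let $G$ be any graph, $\Tc$ any nonempty set of edge couples, and $t\in(0,1]$. Write $\Phi_-=\Phi_\Tc(\alpha,t)$ and $\Phi_+=\Phi_\Tc(\theta,t)$. Then
\[
\max\Big\{\frac{\min(1,\Phi_-)}{C},\ 1-C\,\Phi_-^{-1/5}\Big\}
\ \le\ \pr\big(\lambda(\Tc)\le\eps t\big)\ \le\ \frac{\Phi_+}{1-\theta}.
\]
The constant $C$ is absolute if $\theta\le1/4$, and depends only on $\Delta$ and $\theta$ in general.
\end{thm}

For fixed $\Delta$ and $\theta\le 1/4$, both $\alpha$ and $\theta$ are constant multiples of $\eps$. We do not close the gap between them in general, but it has no effect on the leading terms in the following applications.

The first concerns graphs that are not one-dimensional. Consider connected graphs with $d\to\infty$ that satisfy the following, for a fixed integer $L$ and a fixed function $\varphi$ with $\varphi(r)/r\to\infty$.
\begin{itemize}
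\item[(H1)] If $Q$ is a single node or a pair of adjacent nodes, then any two nodes outside $Q$ with a neighbor in $Q$ are joined by a path of length at most $L$ that avoids $Q$.
\item[(H2)] Every ball of radius $r$ contains at least $\min\{d,\varphi(r)\}$ nodes.
\end{itemize}
Cubes in the nearest-neighbor lattice $\mathbb Z^n$, $n\ge2$, are examples.

\begin{cor}\label{cor:lattice}
Fix $\Delta$ and any $\eps\in(0,1/\Delta)$.
\begin{itemize}
\item[(a)] Under (H1) and (H2), we have $\log N(G)=\Theta(d)$ and, w.h.p.,
\[
\lambda_G=N(G)^{-1}e^{o(d)} .
\]
\item[(b)] Let $G$ be a cube in $\mathbb Z^n$, and let $\Tc_q$ be the set of edge couples with $|K|\le q$, where $n\ge2$ and $q$ are fixed. Then $\lambda(\Tc_q)\asymp_{\pr} d^{-1}(\log d)^{-nq}$.
\end{itemize}
\end{cor}

The exponent in (a) does not depend on $\eps$, so fast decay of correlations gives no protection. In (b) the decay wins: there are about $d^{q+1}$ couples, but they act like $d(\log d)^{nq}$ independent ones. In one dimension, either effect can prevail.

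\begin{cor}\label{cor:band}
Let $G$ be the band graph, in which $i\sim j$ if $0<|i-j|\le w$. Let $\eps=2^{-w/s}$, where $s>0$ and $s\neq1$. For each fixed $w\ge w_0(s)$, w.h.p.\ as $d\to\infty$,
\[
\lambda_G=\begin{cases} d^{-\frac1{1-s}+O_s(\log w/w)},& s<1,\\[2pt] 2^{-(1+O(1/w))d},& s>1.\end{cases}
\]
\end{cor}

Thus the margin collapses when the bandwidth passes $(1+o(1))\log_2(1/\eps)$.

\begin{cor}\label{cor:complete}
Let $G$ be complete, with $\theta\le1/4$ and $\eps d^2/\log d\to\infty$. Then $\lambda_G^*=\lambda_G\asymp_{\pr}\eps\, d^{-2}2^{-d}$.
\end{cor}

For nonadjacent nodes, a partial correlation can also be small merely because the nodes are far apart. The next result accounts for both causes. Let $\ell$ be the length of a longest induced path of $G$, and let $\Lambda$ be the smallest number such that
\[
\pr(\lambda_G^*\le\tau)\le\Lambda\sqrt\tau\qquad\text{for all }\tau>0 .
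\]

\begin{thm}\label{thm:all}
There are absolute constants $c,C>0$ such that, if $G$ is connected and $\theta\le1/4$, then $ch\le\log\Lambda\le Ch$, where
\[
h=\begin{cases}\ell\log(1/\eps),& G\text{ is a tree},\\ \ell\log(1/\eps)+\log N(G),& G\text{ has a cycle}.\end{cases}
\]
In the second case, $h\ge\sqrt d$.
\end{thm}

Finiteness of $\Lambda$ already implies that the model is almost surely perfect. For a complete binary tree and fixed $\eps$, the constant $\Lambda$ is polynomial in $d$. Adding any one edge makes it $e^{\Theta(d)}$.

\section{Construction of near-cancellations}\label{sec:construction}

We first express partial correlations through walks. We then state the form of the lower bound that is used in all the applications.

\subsection{A walk expansion of partial correlations}

The weight of a walk is the product of the entries of $W$ along it. For distinct $i,j\notin U$, let
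\[
F(i,j;U)=W_{ij}+W_{i,U}(I-W_U)^{-1}W_{U,j},
\]
where $W_U$ is the principal submatrix on $U$. By the Neumann series, this is the total weight of the walks from $i$ to $j$ with interior in $U$. There are at most $\Delta^{k-1}$ such walks of length $k$, so their absolute weights sum to at most $\eps\theta^{k-1}$. This justifies all rearrangements and termwise derivatives below.

For $x=(ij|K)$, write $F_x=F(i,j;U_x)$. The precision matrix of $(X_i,X_j)$ given $X_K$ is a Schur complement of a principal submatrix of $I-W$. Its off-diagonal entry is $-F_x$ and its diagonal entries lie in $[1-\theta,1]$. Hence
\begin{equation}\label{eq:rho}
|F_x|\le|\rho_x|\le |F_x|/(1-\theta).
\end{equation}
If $x$ is a couple on the edge $e$, then
\[
F_x=W_e+f_x,
\]
where $f_x$ collects the walks of length at least two and does not involve $W_e$.

For $v\in U$, let $a_v$ be the total weight of the walks from $i$ to $v$ in which all nodes but the first lie in $U$. Define $b_v$ likewise, starting from $j$. Splitting a walk at its last step, or at its first visit to $v$, gives
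\begin{equation}\label{eq:rec}
F(i,j;U)=W_{ij}+\sum_{v\in U}a_vW_{vj},\qquad a_v=g_v\,F(i,v;U\setminus\{v\}),
\end{equation}
where $g_v=[(I-W_U)^{-1}]_{v,v}$. Since $I-W_U$ has unit diagonal and eigenvalues at least $1-\theta$, we have $1\le g_v\le1/(1-\theta)$.

\begin{lem}\label{lem:frac}
Suppose the weights are independent, each uniform on a symmetric interval of half-length between $\kappa>0$ and $\eps$. If the shortest walk from $i$ to $j$ with interior in $U$ has length $p<\infty$, then $\ex|F(i,j;U)|^{-1/2}\le(4/\kappa)^{p/2}$.
\end{lem}

\begin{rem}
If $x$ attains $\lambda_G$, then subtracting $F_x$ from $W_e$ makes $\rho_x$ vanish. For fixed $\theta$ and small $\lambda_G$, this gives an imperfect model at Kullback--Leibler divergence $O(\lambda_G^2)$. So any method needs at least order $\lambda_G^{-2}$ observations to certify perfectness, even when $G$ is known.
\end{rem}

\subsection{Spread-out families of conditioning sets}

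Consider a triangle and the two couples on the edge $12$. They have $F=W_{12}$ and $F=W_{12}+W_{13}W_{23}$. The two regions $|F|\le\eps t$ nearly coincide if $t\gg\eps$, and are nearly disjoint if $t\ll\eps$. The content of this pair is $\min\{t+\zeta,2t\}$, which records exactly this behavior.

In general, the lower bound is certified by a measure that gives little mass to each cell. Let $\alpha_1=\sigma^2\eps/(5\log(4\Delta))$, and note that $\alpha_1\ge\alpha$.

\begin{thm}\label{thm:spread}
Let $t\in(0,1]$, and let $\mu$ be a measure of total mass $m>0$ on a set $\Tc$ of edge couples. Suppose that every $1$-cell has mass at most $t+\alpha_1$, and every $r$-cell with $2\le r\le\infty$ has mass at most $t+\alpha^r$. Then, with $C$ as in Theorem~\ref{thm:main},
\[
\pr\big(\lambda(\Tc)\le\eps t\big)\ge\max\big\{C^{-1}\min(1,m),\ 1-Cm^{-1/5}\big\}.
\]
\end{thm}

\section{Proof of main results}\label{sec:proofs}

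We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:spread} and then prove the latter. Theorem~\ref{thm:all} and the corollaries come last.

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Step 1: upper bound.} Let $Q$ be an $r$-cell on the edge $e$. Let $F_Q$ be the total weight of the walks of length at most $r$ that its members share. For $x\in Q$, we have $|F_x-F_Q|\le\eps\theta^r/(1-\theta)$. Also, $F_Q-W_e$ is independent of $W_e$. By \eqref{eq:rho},
\[
\pr\big(\lambda(Q)\le\eps t\big)\le\pr\Big(|F_Q|\le\eps t+\frac{\eps\theta^r}{1-\theta}\Big)\le\frac{t+\theta^r}{1-\theta}.
\]
Summing over a cover gives the upper bound.

\medskip\noindent\textbf{Step 2: lower bound.} We use the finite form of Frostman's argument. Among measures on $\Tc$ that give every $r$-cell mass at most $t+\alpha^r$, let $\mu$ have the largest total mass. Only finitely many constraints matter, because the $r$-cells coincide with the $\infty$-cells for large $r$. Each $x\in\Tc$ lies in a cell whose constraint is tight, since otherwise $\mu(x)$ could be increased. Any two cells are nested or disjoint, so the maximal tight cells form a disjoint cover of $\Tc$. Therefore $\mu(\Tc)\ge\Phi_-$, and Theorem~\ref{thm:spread} applies. \qed

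\subsection{Proof of Theorem~\ref{thm:spread}}

Fix $\eta\in(0,1/2)$ and put
\[
\kappa=\sigma\eps,\qquad \beta=(4\Delta)^{-2},\qquad u=(1-\theta)t/2 .
\]
For an edge $e$, let $\Lc_e$ be the event that every other edge meeting $e$ has weight in $[-\kappa,\kappa]$. Its probability $\pi_e$ is at least $\pi:=\sigma^{2\Delta}$. If $\theta\le1/4$, the event is sure and $\pi=1$. Under $\pr_e=\pr(\cdot\mid\Lc_e)$, the weights satisfy the assumption of Lemma~\ref{lem:frac}, and $W_e$ is still uniform on $[-\eps,\eps]$.

Let $x$ be a couple on $e=ij$. Each walk in $f_x$ begins and ends with an edge meeting $e$. So, on $\Lc_e$,
\begin{equation}\label{eq:small}
|f_x|\le\frac{\sigma^2\eps\theta}{1-\theta}\le\frac\eps2,\qquad
\Big|\frac{\partial f_x}{\partial W_{e'}}\Big|\le J_{ee'}:=\sigma\sum_\Pi n_{e'}(\Pi)\,\eps^{|\Pi|-1}.
\end{equation}
Here $\Pi$ runs over the walks of $(ij|\emptyset)$ of length $|\Pi|\ge2$, and $n_{e'}(\Pi)$ counts the steps of $\Pi$ along $e'$. By \eqref{eq:alpha},
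\begin{equation}\label{eq:J}
\sum_{e'}J_{ee'}\le\sigma\sum_{k\ge2}k\theta^{k-1}=\sigma\big((1-\theta)^{-2}-1\big)\le\frac79 .
\end{equation}

For $v\in U_x$, let $p(v)$ and $q(v)$ be the lengths of the shortest walks in $a_v$ and $b_v$, with value $\infty$ if there is none. Define the event
\[
\Gc_x=\big\{|a_v|\ge\eta^2(\beta\kappa)^{p(v)}\text{ and }|b_v|\ge\eta^2(\beta\kappa)^{q(v)}\text{ for all }v\in U_x\big\}.
\]
It does not involve $W_e$. By \eqref{eq:rec}, Lemma~\ref{lem:frac} and Markov's inequality, the condition on $a_v$ fails with $\pr_e$-probability at most $\eta(2\Delta)^{-p(v)}$. At most $\Delta^p$ nodes have $p(v)=p$, and the same argument applies to $b_v$. Hence
\begin{equation}\label{eq:good}
\pr_e(\Gc_x)\ge1-2\eta .
\end{equation}

The following key lemma is proved in Section~\ref{sec:trans}. It separates $f_x$ from $f_y$ on events that each concern a single couple, so no union bound over pairs of couples is needed. Put $\gamma_1=\alpha_1$, and $\gamma_r=(2\alpha)^r$ for $2\le r\le\infty$.

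\begin{lem}\label{lem:trans}
Let $x$ and $y$ be couples on $e$ that are $r$-equivalent but not $(r+1)$-equivalent. Then
\[
\pr_e\big(\{|f_x-f_y|\le2\eps u\}\cap\Gc_x\cap\Gc_y\big)\le\eta^{-4}u/\gamma_r .
\]
\end{lem}

With $e(x)$ denoting the edge of $x$, let
\[
\Ec_x=\Lc_{e(x)}\cap\Gc_x\cap\{|F_x|\le\eps u\},\qquad
\Psi=\sum_{x\in\Tc}\mu(x)\,\frac{\mathbf 1_{\Ec_x}}{u\,\pi_{e(x)}} .
\]
By \eqref{eq:rho}, $\Psi>0$ implies $\lambda(\Tc)\le\eps t$. We estimate the first two moments of $\Psi$.

\medskip\noindent\textbf{Step 1: first moment.} On $\Lc_e$, the interval of radius $\eps u$ around $-f_x$ lies in $[-\eps,\eps]$, by \eqref{eq:small}. Integrating over $W_e$ gives $\pr(\Ec_x)=u\pi_e\pr_e(\Gc_x)$. By \eqref{eq:good}, $\ex\Psi\ge(1-2\eta)m$.

\medskip\noindent\textbf{Step 2: pairs on the same edge.} For couples $x,y$ on $e$, let $r(x,y)\le\infty$ be the largest $r$ for which they are $r$-equivalent. On $\Ec_x\cap\Ec_y$ we have $|f_x-f_y|\le2\eps u$. Integrating over $W_e$ and using Lemma~\ref{lem:trans}, or the trivial bound one, we get
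\[
\frac{\pr(\Ec_x\cap\Ec_y)}{u^2\pi_e^2}\le\frac{\eta^{-4}\pi^{-1}}{\max\{u,\gamma_{r(x,y)}\}}.
\]
Let $R$ be the least integer $r\ge2$ with $(2\alpha)^r\le u$. For fixed $x$, the assumption on $\mu$ gives
\[
\sum_{y\text{ on }e}\frac{\mu(y)}{\max\{u,\gamma_{r(x,y)}\}}
\le\frac{t+\alpha_1}{\max\{u,\alpha_1\}}+\sum_{2\le r<R}\frac{t+\alpha^r}{(2\alpha)^r}+\frac{t+\alpha^R}{u}
\le\frac{4t}{u}+3 .
\]
Here we used $\sum_{2\le r<R}(2\alpha)^{-r}\le2/u$. These pairs therefore contribute at most $\eta^{-4}\pi^{-1}(3+8/(1-\theta))\,m$ to $\ex\Psi^2$.

\medskip\noindent\textbf{Step 3: pairs on different edges.} Let $x$ be on $e$ and $y$ on $e'\ne e$. Fix all weights except $(W_e,W_{e'})$. The corresponding section of $\Lc_e\cap\Lc_{e'}$ is a rectangle or is empty. On it, consider the map
\[
(W_e,W_{e'})\mapsto(F_x,F_y)=\big(W_e+f_x(W_{e'}),\ W_{e'}+f_y(W_e)\big).
\]
By \eqref{eq:small} and \eqref{eq:J}, the functions $f_x$ and $f_y$ are contractions. So the map is injective, and its Jacobian is at least $1-J_{ee'}J_{e'e}$. By a change of variables, the conditional probability of $\Ec_x\cap\Ec_y$ is at most
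\[
\frac{u^2}{1-J_{ee'}J_{e'e}}\le u^2(1+2J_{ee'}).
\]

Call $e'$ \emph{near} $e$ if the two edges meet or are joined by an edge. At most $2\Delta^2$ edges are near $e$. If $e'$ is not near $e$, then $\Lc_e$ and $\Lc_{e'}$ are independent and involve neither $W_e$ nor $W_{e'}$. Thus
\[
\frac{\pr(\Ec_x\cap\Ec_y)}{u^2\pi_e\pi_{e'}}\le(1+2J_{ee'})\times\begin{cases}\pi^{-2},&e'\text{ near }e,\\1,&\text{otherwise.}\end{cases}
\]
Each edge carries $\mu$-mass at most $2$. By \eqref{eq:J}, these pairs contribute at most $m^2+(4+12\Delta^2(\pi^{-2}-1))\,m$.

\medskip\noindent\textbf{Step 4: conclusion.} We have shown that $\ex\Psi^2\le m^2+C_0\eta^{-4}m$, where $C_0$ depends only on $\Delta$ and $\theta$, and $C_0=18$ suffices if $\theta\le1/4$. By the Cauchy--Schwarz inequality,
\[
\pr(\Psi>0)\ge\frac{(1-2\eta)^2\,m}{m+C_0\eta^{-4}} .
\]
The choice $\eta=1/4$ gives the first bound. For $m>32$, the choice $\eta=m^{-1/5}$ gives $\pr(\Psi>0)\ge1-(4+C_0)m^{-1/5}$. For $m\le32$, this inequality is trivial. \qed

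\subsection{Proof of Theorem~\ref{thm:all}}

Shortest paths in induced subgraphs are induced paths, so they have length at most $\ell$. We also have $\eps\le1/8$, $d\le\Delta^{\ell+1}\le\eps^{-2\ell}$ and $\alpha\ge\eps^7$.

\medskip\noindent\textbf{Step 1: upper bound.} By Markov's inequality, $\Lambda\le\ex(\lambda_G^*)^{-1/2}$. If $K$ does not separate $i$ from $j$, then $F_{(ij|K)}$ is determined by $i$, $j$ and their component in $G-K$. Lemma~\ref{lem:frac} gives $\Lambda\le d^2N(G)(4/\eps)^{\ell/2}$. In a tree, \eqref{eq:rec} shows that $|F_{(ij|K)}|$ is at least the absolute weight of the path from $i$ to $j$, for every such $K$. In that case the factor $N(G)$ can be dropped.

\medskip\noindent\textbf{Step 2: a long path.} Take the endpoints of an induced path of length $\ell$, and condition on all nodes off the path. By \eqref{eq:rho} and \eqref{eq:rec}, we always have $\lambda_G^*\le(4\eps/3)^\ell\le\eps^{\ell/2}$. Hence
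\begin{equation}\label{eq:path}
\log\Lambda\ge\tfrac14\,\ell\log(1/\eps).
\end{equation}
This completes the proof for trees.

\medskip\noindent\textbf{Step 3: a cycle.} Let $\Cc$ be a shortest cycle. It has at most $\ell+2$ nodes. Enlarge each connected set by adding $\Cc$ and a fixed shortest path from one of its nodes to $\Cc$. This map is at most $d\,2^{2\ell+2}$-to-one. So at least $N(G)/(d\,2^{2\ell+2})$ connected sets $S$ contain $\Cc$.

Fix three edges of $\Cc$. For each of them, say $e=ij$, let $S_e$ be the component of $S\setminus\{i,j\}$ that contains $\Cc\setminus\{i,j\}$. A path in $S$ from any node to $\Cc$ first meets $\Cc$ at a node that one of the three edges avoids. Thus $S$ is the union of the three sets $S_e$. For one of the three edges, the number $M$ of distinct sets $S_e$ must therefore satisfy
\[
M^3\ge N(G)/(d\,2^{2\ell+2}).
\]

Consider the $M$ couples on this edge with $U_x=S_e$. Every node of $S_e$ is joined to each of $i$ and $j$ through $S_e$ by a path of length at most $\ell$. So $S_e$ is the set of interior nodes of the walks of length at most $2\ell$, and the $M$ couples lie in different $2\ell$-cells. Give each of them mass $\alpha^{2\ell}/M$. Theorem~\ref{thm:spread} with $t=1/M$ yields $\pr(\lambda_G^*\le\eps/M)\ge\eps^{14\ell}/C$. Consequently,
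\[
\log\Lambda\ge\tfrac16\log N(G)-C'\ell\log(1/\eps)
\]
for an absolute constant $C'$. A suitable convex combination with \eqref{eq:path} gives $\log\Lambda\ge ch$.

Finally, a breadth-first spanning tree has depth at most $\ell$, and hence at least $(d-1)/\ell$ leaves other than the root. Deleting any set of these leaves a connected set. So $h\ge(\ell+(d-1)/\ell)\log2\ge\sqrt d$, since $d\ge3$. \qed

\subsection{Proofs of the corollaries}

We use the following observation repeatedly. Suppose that a node $z$ lies on a walk from $i$ to $j$ of length at most $r$ whose other interior nodes belong to both $U_x$ and $U_y$. If $x$ and $y$ are $r$-equivalent couples on $ij$, then $z$ belongs to both of $U_x,U_y$ or to neither.

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
There are at most $|E|N(G)$ $\infty$-cells, so Theorem~\ref{thm:main} gives $\lambda_G\ge d^{-2}N(G)^{-1}$ w.h.p. For the converse, fix an even integer $k\ge2L+4$ and an edge $ij$. The constants below do not depend on the edge or on $d$, which we take large. By (H2), the diameter of $G$ is $o(d)$.

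\medskip\noindent\textbf{Step 1: a sparse skeleton.} Let $Z\not\ni i$ be a maximal set such that the nodes of $Z\cup\{i\}$ have pairwise distances greater than $k$. The balls of radius $k/2$ around these nodes are disjoint, and those of radius $k$ cover $G$. Hence
\begin{equation}\label{eq:net}
|Z|\le\frac{d}{\varphi(k/2)},\qquad
\big|\{z\in Z:\dist(i,z)\le r\}\big|\ge\frac{\min\{d,\varphi(r-k)\}}{\Delta^{k+1}}-1\quad(r>k).
\end{equation}
Let $H$ be obtained from $G$ by deleting $Z\cup\{i,j\}$. The detours in (H1) around a node of $Z$, or around $\{i,j\}$, meet no other deleted node. So $H$ is connected, and its distances are at most $L$ times those of $G$. In particular, $N(G)\ge2^{|Z|}$, which shows that $\log N(G)=\Theta(d)$.

For $z\in Z$, let $\partial z$ be its set of neighbors. Let $\partial i$ be the set of nodes of $H$ adjacent to $i$ or $j$. Both $i$ and $j$ have a neighbor there, because (H1) rules out nodes of degree one. Each $z\in Z$ has a \emph{parent} $z'\in Z\cup\{i\}$ with $\dist(z,z')\le2k+1$ and $\dist(i,z')<\dist(i,z)$. To find one, take $k+1$ steps towards $i$ and choose a nearest node of $Z\cup\{i\}$.

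For each $z\in Z$ and each pair of nodes in $\partial z\cup\partial z'$, choose a shortest path in $H$ between them. Let $\Gamma$ be the union of these paths. Then $|\Gamma|\le C(\Delta,L)\,k|Z|$, so
\[
|\Gamma|+|Z|\le\delta_kd,\qquad\text{where }\delta_k\to0\text{ as }k\to\infty .
\]
By following parents, we see that each $z\in Z$ lies on a walk from $i$ to $j$ of length at most $C_k\dist(i,z)$ whose other interior nodes are in $\Gamma$. Likewise, each node of $\Gamma$ lies on a walk from $i$ to $j$ of length $o(d)$ with interior in $\Gamma$. Every node of $H$ is within distance $Lk$ of $\Gamma$ in $H$.

\medskip\noindent\textbf{Step 2: attaching a connected set.} Let $S$ be connected, and let $T\subset S$ be a maximal set whose pairwise distances inside $S$ exceed $\sqrt d$. Counting disjoint balls gives $|T|\le1+2\sqrt d$. Let $U_0(S)$ be the union of $S\cap H$, of $\Gamma$, and of shortest paths in $H$ from the nodes of $T\cap H$ to $\Gamma$.

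Every node of $U_0(S)$ is within distance $\sqrt d+Lk$ of $\Gamma$ inside $U_0(S)$. Indeed, a path in $S$ from a node of $H$ to $T$ either stays in $H$, or meets $\Gamma$ just before it first leaves $H$. The set $S$ can be recovered from $U_0(S)$, from $S\cap(\Gamma\cup Z\cup\{i,j\})$, and from a list of $O_k(\sqrt d)$ added nodes. Thus the family $\Uc$ of distinct sets $U_0(S)$ satisfies
\[
|\Uc|\ge N(G)\,2^{-\delta_kd-o(d)} .
\]

\noindent\textbf{Step 3: the measure.} Choose a couple on $ij$ by setting $U_x=U_0\cup Y$, where $U_0\in\Uc$ and $Y\subset Z$ are uniform and independent. There is $r_1=o(d)$ such that every node of $U_x$ lies on a walk of $x$ of length at most $r_1$. So an $r$-cell with $r\ge r_1$ has probability at most $1/|\Uc|$.

For $r\le r_1$, an $r$-cell determines $Y$ on all $z\in Z$ with $\dist(i,z)\le r/C_k$. Since $\varphi$ is superlinear and $r_1=o(d)$, \eqref{eq:net} shows that there are at least $r\log_2(1/\alpha)-C'$ such nodes, for a constant $C'\ge0$. The cell then has probability at most $2^{C'}\alpha^r$.

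Multiply this distribution by $2^{-C'}$ and sum over all edges. The result satisfies the assumptions of Theorem~\ref{thm:spread}, with $t$ the largest value of $1/|\Uc|$ over the edges and $m=2^{-C'}|E|\to\infty$. Hence $\lambda_G\le N(G)^{-1}2^{\delta_kd+o(d)}$ w.h.p. Since $k$ is arbitrary, (a) follows.

\medskip\noindent\textbf{Step 4: part (b).} Put $t=\omega d^{-1}(\log d)^{-nq}$, with $\omega>0$ fixed. Choose $r=O(\log d)$ with $\theta^r\le d^{-2}$. On each edge, $\Tc_q$ meets $O(r^{nq})$ of the $r$-cells. So $\Phi_{\Tc_q}(\theta,t)=O(\omega)+o(1)$.

For the converse, fix $k$ and a small $c>0$. On each edge, let $K$ run over the $q$-subsets of $\{z\in Z:\dist(i,z)\le c\log d\}$. This gives $\Theta((\log d)^{nq})$ couples. They lie in different $r_2$-cells, where $r_2=\lceil C_kc\log d\rceil$, and $\alpha^{r_2}\ge d^{-1/2}$ if $c$ is small. Give each couple mass $t$. An edge then carries mass $\Theta(\omega/d)\le\alpha^{r_2}$, so Theorem~\ref{thm:spread} applies with $m=\Theta(\omega)$. Let $\omega\to0$ in the first bound and $\omega\to\infty$ in the second.
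\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Take $\Delta=2w$ and $w$ large. Then $\theta\le1/4$, and both $\log_2(1/\theta)$ and $\log_2(1/\alpha)$ equal $w/s+O(\log w)$.

We first bound $\lambda_G$ from below. There are at most $dw2^d$ edge couples, so $\lambda_G\ge d^{-2}2^{-d}$ w.h.p. Now let $s<1$, so that $2^w\theta<1$. A node $v$ on a walk of length at most $r$ from $i$ to $j$ satisfies $|v-i|+|v-j|\le rw$. Hence each edge has at most $2^{rw}$ $r$-cells, and for $t=\theta^r$ we get $\Phi_+\le2dw(2^w\theta)^r$. Take the least $r$ with $(2^w\theta)^r\le1/(d\log d)$. Then, w.h.p.,
\begin{equation}\label{eq:bandlow}
\lambda_G\ge\eps\theta^r=d^{-\log\theta/\log(2^w\theta)-o(1)}.
\end{equation}

For the upper bound, fix $k\ge1$ and an edge $\{i,i+1\}$ such that $I_k\subset[d]$, where $I_p$ is the integer interval $[i+1-pw,\,i+pw]$. There are $d-2kw+1$ such edges. Let $U_0$ consist of the endpoints of $I_1,\dots,I_k$. Let $U_x$ be the union of $U_0$ and a uniform subset of $Z=I_k\setminus(U_0\cup\{i,i+1\})$.

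The set $Z\cap I_p$ has $2p(w-1)-2$ nodes. Each lies on a walk from $i$ to $i+1$ of length at most $2p$ whose other interior nodes are in $U_0$. Put $B=2^{w-1}$. It follows that an $r$-cell with $r\le2k$ has probability at most $2^{w+1}B^{-r}$. Multiply the distribution by $2^{-w-1}\min(1,\alpha B)^{2k}$ and sum over the edges. Theorem~\ref{thm:spread} then applies with
\[
t=\min(\alpha,1/B)^{2k},\qquad m=(d-2kw+1)\,2^{-w-1}\min(1,\alpha B)^{2k}.
\]

If $s>1$, then $\alpha B\ge1$. For $k=\lfloor(d-\sqrt d)/(2w)\rfloor$ we have $m\to\infty$, so $\lambda_G\le2^{-(1-1/w)d+o(d)}$ w.h.p. If $s<1$, then $\alpha B<1$. For the largest $k$ with $(\alpha B)^{2k}\ge(\log d)/d$, we again have $m\to\infty$. So $\lambda_G\le d^{-\log\alpha/\log(\alpha B)+o(1)}$ w.h.p. This exponent and the one in \eqref{eq:bandlow} both equal $-1/(1-s)+O_s(\log w/w)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
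We may take $\Delta=d-1$. There are $M=\binom d2 2^{d-2}$ couples, and each is a $2$-cell. Let $t=\omega/M$ with $\omega$ fixed. Theorem~\ref{thm:main} gives $\pr(\lambda_G\le\eps t)\le4\omega/3$. If every couple receives mass $t$, then a $1$-cell has mass $\omega/\binom d2$, which is at most $\alpha_1$ for large $d$. Theorem~\ref{thm:spread} gives $\pr(\lambda_G\le\eps t)\ge1-C\omega^{-1/5}$.
\end{proof}

\section{Proofs of auxiliary results}\label{sec:aux}

\subsection{Proof of Lemma~\ref{lem:trans}}\label{sec:trans}

One of the two couples, say $x$, has a walk of length $r+1$ that is not a walk of the other. This walk passes through a node $v\in U_x\setminus U_y$, and $p(v)+q(v)\le r+1$. Here $p$, $q$, $a_v$ and $b_v$ refer to $x$. Note that $f_y$ involves no weight at $v$.

Each visit of a walk to $v$ uses two steps along edges at $v$. Cutting the walk at a marked visit produces a term of $a_v$ and a term of $b_v$, and this correspondence is a bijection. Euler's identity for monomials therefore gives
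\[
\sum_{z\sim v}W_{vz}\frac{\partial f_x}{\partial W_{vz}}=2a_vb_v .
\]
On $\Gc_x$, it follows that some neighbor $z$ of $v$ satisfies
\[
\Big|\frac{\partial f_x}{\partial W_{vz}}\Big|\ge D:=\frac{2\eta^4(\beta\kappa)^{r+1}}{\Delta\eps}.
\]

Fix $z$ and all weights except $W_{vz}$. Then $f_y$ is constant. By Cramer's rule, $f_x$ is a ratio of polynomials of degree at most two in $W_{vz}$. Unless it is constant, it takes each value at most twice. By a change of variables, the set where $|f_x-f_y|\le2\eps u$ and $|\partial f_x/\partial W_{vz}|\ge D$ has length at most $8\eps u/D$. The density of $W_{vz}$ under $\pr_e$ is at most $1/(2\kappa)$. Summing over $z$, we bound the probability in the lemma by
\[
\frac{4\Delta\eps u}{\kappa D}=\frac{32\Delta^4}{\sigma^2}\cdot\frac{\eta^{-4}u}{(\beta\kappa)^r}
\le\eta^{-4}u\Big(\frac{2^9\Delta^6}{\sigma^3\eps}\Big)^r=\frac{\eta^{-4}u}{(2\alpha)^r}.
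\]
This proves the lemma for $r\ge2$.

If $r=1$, then $v$ is adjacent to both $i$ and $j$. In this case $f_x-f_y$ is an affine function of $W_{iv}$ with slope $b_v$. Also, $b_v$ is an affine function of $W_{vj}$ with slope $g_v\ge1$, so its density is at most $1/(2\kappa)$. On $\Gc_x$ we have $|b_v|\ge\eta^2\beta\kappa$. Integrating first over $W_{iv}$, we bound the probability by
\[
\frac{2u}{\sigma}\,\ex_e\Big[\frac{\mathbf 1\{|b_v|\ge\eta^2\beta\kappa\}}{|b_v|}\Big]
\le\frac{2u}{\sigma\kappa}\Big(1+\log\frac1{\eta^2\beta}\Big)
\le\frac{\eta^{-2}u\,(2+4\log(4\Delta))}{\sigma^2\eps}\le\frac{\eta^{-4}u}{\alpha_1}.
\]
The first inequality splits the expectation at $|b_v|=\kappa$, and the last uses $\log(4\Delta)\ge2$. \qed

\subsection{Proof of Lemma~\ref{lem:frac}}

If $\xi$ has density at most $1/(2\kappa)$, then for all real $a\neq0$ and $b$,
\begin{equation}\label{eq:one}
\ex|a\xi+b|^{-1/2}\le\frac{|a|^{-1/2}}{2\kappa}\int_{-\kappa}^{\kappa}|s|^{-1/2}\,ds=(4/\kappa)^{1/2}|a|^{-1/2}.
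\end{equation}
We argue by induction on $p$. For $p=1$, apply \eqref{eq:one} to $\xi=W_{ij}$, given the other weights.

For $p>1$, let $v$ be the last interior node of a shortest walk. The shortest walk from $i$ to $v$ with interior in $U\setminus\{v\}$ has length $p-1$. By \eqref{eq:rec} and the induction hypothesis, $\ex|a_v|^{-1/2}\le(4/\kappa)^{(p-1)/2}$. In particular, $a_v\ne0$ almost surely. None of the $a_z$, $z\in U$, involves a weight at $j$. So \eqref{eq:rec} shows that $F(i,j;U)$ is an affine function of $W_{vj}$ with slope $a_v$. Applying \eqref{eq:one} to $\xi=W_{vj}$ completes the induction. \qed

\end{document}
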